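\documentclass[conference,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bth}{\boldsymbol\theta}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Near-Optimal Fixed Data Assignments for Deterministic Distributed Linearly Separable Computation with Many Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In deterministic distributed linearly separable computation (DLSC), $K=\mu N$ data fragments are placed on $N$ workers, at most $M$ per worker, before the demand is known. Any $K_c$ linear combinations of the resulting messages must then be recoverable from any $N-S$ workers, each of which sends one linear combination. The best previously known load is $M=\mu(S+K_c)$. We study this problem for $S\ge1$ and $2\le K_c\le N-S$, over the reals, algebraically closed fields, and all sufficiently large finite fields. For $K=N\ge30(S+K_c)^2$, we prove that the optimal load is exactly $\max\{S+1,3\}$ and that a cyclic assignment attains it. In particular, it does not depend on $K_c$. For every $\mu$ and $N\ge32(S+K_c)^7$, we achieve $M=\max\{\mu(S+1),(\mu-1)(S+K_c)+3\}$, which is within one of the optimum over all assignments. Finally, for $K=N$ and $K_c\le(1-\epsilon)N$, we achieve $M=O(S/\epsilon^3)$ with no further condition on $N$.
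\end{abstract}

\section{Introduction}

A master that distributes a computation can avoid waiting for its slowest workers, the \emph{stragglers}, by storing the data redundantly and coding the responses. Gradient coding (GC)~\cite{Tandon} does this for the sum of $K$ messages. With $N$ workers and $S$ stragglers, a load of $\frac KN(S+1)$ fragments per worker is necessary and sufficient. Cyclic MDS codes give explicit exact schemes, and expander graphs give approximate ones~\cite{Raviv}.

For $K_c$ linear combinations, the Short-Dot code~\cite{ShortDot} has load $\frac KN(S+K_c)$. Smaller loads have been obtained by relaxing the problem in one of two ways. The first is to choose the zero pattern of the code for a given demand, as in~\cite{Suh} and, without stragglers, in the main scheme of~\cite{Namboodiri}. The second is to draw the demand at random, as in the DLSC formulation of~\cite{Wan} and its sequels~\cite{WanTradeoff,Huang,Zhang}. For $K=N$, the scheme of~\cite{Wan} serves a random demand with high probability at the GC load $S+1$. Its assignment cannot serve certain specific demands at the same communication cost~\cite[Remark~3]{Wan}, and arbitrary demands are left for future work in~\cite[Remark~1]{WanTradeoff}.

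The closest work to ours is that of Mathew and Krishnan~\cite{MK}, who require one assignment to serve \emph{every} demand. Their main theorem achieves $M=S+K_c$ for $K=N$ using nested cyclic codes, and it extends to $M=\frac KN(S+K_c)$. They show that this load is optimal among assignments that repeat a single cyclic pattern, provided that $K>(K_c-1)\binom{N}{N-S-K_c+1}$. This leaves open smaller $K$, including $K=N$, as well as all other assignments. We keep their encoding model and recovery guarantee, and show that in both cases the load can be reduced when there are enough workers.

\subsection*{Our Contributions}
The results hold for $S\ge1$, $2\le K_c\le N-S$ and $K=\mu N$, with scalar linear encoding over the fields listed in Section~\ref{sec:model}.
\begin{itemize}
\item For $K=N\ge30(S+K_c)^2$, we give a cyclic assignment of load $\max\{S+1,3\}$, in place of $S+K_c$ (Theorem~\ref{thm:cyclic}). For $S\ge2$, every demand is thus served at the GC load.
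\item We prove a converse for all assignments and all $\mu$ (Theorem~\ref{thm:converse}). It shows that the load above is optimal.
\item For every $\mu$ and $N\ge32(S+K_c)^7$, a non-cyclic assignment achieves $\max\{\mu(S+1),(\mu-1)(S+K_c)+3\}$ (Theorem~\ref{thm:general}). This is within one of the optimum, and equals it if $(\mu-1)(K_c-1)\le S-2$.
\item For $K=N$ and $K_c\le(1-\epsilon)N$, an expander-based assignment achieves load $O(S/\epsilon^3)$ (Theorem~\ref{thm:expander}). This is order-optimal for fixed $\epsilon$.
\end{itemize}

\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$, and $\Z_m$ for the integers modulo $m$. Rows and columns are numbered from zero, and $\mb A(\mc R,\mc J)$ is the submatrix on rows $\mc R$ and columns $\mc J$, with a colon standing for all indices. The columns of $\mb H$ and $\mb\Phi$ are $\mb h_i$ and $\bphi_k$. The unit column vectors are $\mb e_i$, and $\wt$ is the Hamming weight. A \emph{generic} choice is one that avoids the zeros of finitely many given nonzero polynomials.

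\subsection{System Model and Problem Formulation}
\label{sec:model}
We use the model of~\cite{MK} with an unrestricted assignment. There are $N$ workers and $K=\mu N$ fragments, where $\mu$ is a positive integer. Fragment $k$ yields a message $P_k\in\F^L$ and is stored by a set $\mc T_k\subseteq[0:N-1]$ of workers. The \emph{load} $M$ is the largest number of fragments at one worker. For $K=N$, the assignment is \emph{cyclic} with base set $\mc B$ if $\mc T_k=k+\mc B$ modulo $N$. This agrees with the definition in~\cite{MK} after renaming fragment $k$ as $-k$.

A matrix $\mb\Phi=[\phi_{i,k}]\in\F^{N\times K}$ \emph{fits} the assignment if each $\bphi_k$ is supported on $\mc T_k$. Worker $i$ then sends $\sum_k\phi_{i,k}P_k$. The matrix \emph{serves} a demand $\mb A\in\F^{K_c\times K}$ if it fits and
\[
\Row(\mb A)\subseteq\Row(\mb\Phi(\mc R,:))\qquad\text{whenever }|\mc R|=N-S.
\]
An assignment is \emph{universal} if every $\mb A\in\F^{K_c\times K}$ is served by some $\mb\Phi$, which may depend on $\mb A$. Requiring this only for full-rank $\mb A$ is equivalent, since a smaller row space can be enlarged. Let $M^*$ be the least load of a universal assignment.

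Throughout, $S\ge1$, $2\le K_c\le N-S$, and
\[
n\triangleq S+K_c-1.
\]
The field $\F$ is \emph{admissible}: it is $\mathbb R$, an algebraically closed field, or any finite field whose size exceeds a constant depending only on $K$ and $N$. In every generic choice below, the number and degrees of the polynomials are bounded in terms of $K$ and $N$. Such choices therefore exist over admissible fields.

\section{Proposed DLSC Framework}
\label{sec:framework}
The codes in~\cite{ShortDot,MK} fix the decoder in advance and adapt only the encoder to the demand. We let both depend on the demand. This reduces universality to finding one pair of matrices, called a seed, that does not involve the demand at all.

\subsection{General Construction Based on Seeds}
A \emph{seed} for an assignment is a pair $(\mb H,\mb\Phi)$, where $\mb H\in\F^{n\times N}$ and $\mb\Phi$ fits, with the following properties.
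\begin{itemize}
\item[(S1)] $\mb H\mb\Phi=\mb0$, and no column of $\mb\Phi$ is zero.
\item[(S2)] Any $S$ columns of $\mb H$ are linearly independent.
\item[(S3)] The map $(\dot{\mb H},\dot{\mb\Phi})\mapsto\dot{\mb H}\mb\Phi+\mb H\dot{\mb\Phi}$, over all $\dot{\mb H}\in\F^{n\times N}$ and all $\dot{\mb\Phi}$ that fit, is onto $\F^{n\times K}$.
\end{itemize}
Rank conditions such as (S3) are familiar from scene analysis~\cite{Whiteley} and from factorizations of generic matrices~\cite{YeLim}. Here the condition will cover all demands, because scaling the rows of a demand does not change its row space.

We use the following standard fact, proved in Appendix~\ref{app:smooth}.

\begin{lem}
\label{lem:smooth}
Let $f:\F^a\to\F^b$ be a polynomial map with $f(\mb v_0)=\mb0$ whose differential at $\mb v_0$ is onto. Call a vector of power series $\mb v(\xi)\in\F[[\xi]]^a$ an \emph{arc} if $\mb v(0)=\mb v_0$ and $f(\mb v(\xi))=\mb0$.
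\begin{itemize}
\item[(i)] Suppose that the differential with respect to a subset of the variables is already onto. Then any power series for the other variables, with constant terms given by $\mb v_0$, extend to an arc. Moreover, every vector in the kernel of the differential is the coefficient of $\xi$ in some arc.
\item[(ii)] If each of the polynomials $g_1,\ldots,g_s$ is nonzero on some arc, then some $\mb v\in\F^a$ has $f(\mb v)=\mb0$ and $g_i(\mb v)\ne0$ for all $i$. For finite $\F$, the required field size depends only on $a$, $s$ and the degrees.
\end{itemize}
\end{lem}

Let a seed and a demand $\mb A$ be given. We may assume that $\mb A$ has no zero column. Indeed, we can replace zero columns by nonzero ones, serve the new demand, and then set those columns of the encoding matrix to zero. A generic combination of the rows of $\mb A$ now has no zero entry. Invertible row operations do not affect the problem, and a scaling of the columns of $\mb A$ can be copied to the encoding matrix. Hence we may assume that
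\[
\mb A=\begin{bmatrix}1\ \cdots\ 1\\ \mb A'\end{bmatrix},\qquad\mb A'\in\F^{(K_c-1)\times K}.
\]

Split $\mb H$ into its first $K_c-1$ rows $\mb H_1$ and its last $S$ rows $\mb H_2$. Multiplying $\mb H$ on the left by a generic invertible matrix preserves (S1)--(S3), and by (S2) it makes every $S\times S$ minor of $\mb H_2$ nonzero. By (S1), we can fix a row vector $\mb d$ with $\mb d\bphi_k\ne0$ for all $k$. Now regard $\mb H_1$, $\mb H_2$, the permitted entries of $\mb\Phi$, and a scalar $\tau$ as unknowns in
\begin{equation}
\mb H_1\mb\Phi=\tau\,\mb A'\diag(\mb d\mb\Phi),\qquad\mb H_2\mb\Phi=\mb0.
\label{eq:deform}
\end{equation}
The seed solves \eqref{eq:deform} with $\tau=0$. At that point the differential with respect to $(\mb H,\mb\Phi)$ is the map in (S3), so Lemma~\ref{lem:smooth}(i) gives an arc with $\tau=\xi$. By Lemma~\ref{lem:smooth}(ii), there is a solution over $\F$ in which $\tau$, every $\mb d\bphi_k$, and every $S\times S$ minor of $\mb H_2$ are nonzero. The field size needed for this does not depend on $\mb A$. After dividing each $\bphi_k$ by $\mb d\bphi_k$, we have
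\[
\begin{bmatrix}\mb d\\ \tau^{-1}\mb H_1\end{bmatrix}\mb\Phi=\mb A,\qquad\mb H_2\mb\Phi=\mb0.
\]
The second identity expresses any $S$ rows of $\mb\Phi$ through the others, so the master can restore the missing responses. The first identity then gives the demand. We have proved the following.

\begin{lem}
\label{lem:seed}
An assignment that has a seed is universal.
\end{lem}

\subsection{Cyclic DLSC Construction}
\label{sec:cyclic}
Let $K=N$ and $\max\{S+1,3\}\le M\le S+K_c$. Put $b=M-2$, so that $\max\{S-1,1\}\le b\le n-1$. We use the base set
\begin{equation}
\mc B=\{0,1,\ldots,b\}\cup\{n\}.
\label{eq:base}
\end{equation}
It is a window of $S+K_c$ consecutive workers with an interior interval removed.

A \emph{letter} is a vector $\bth_k=(\theta_{k,0},\ldots,\theta_{k,b})\in\F^{b+1}$. A word $\bth=(\bth_0,\ldots,\bth_{\ell-1})$ defines vectors in $\F^n$ by
\begin{equation}
\mb h_i=\mb e_i\quad(i<n),\qquad\mb h_{k+n}=\sum_{s=0}^b\theta_{k,s}\mb h_{k+s}.
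\label{eq:rec}
\end{equation}
The windows $\mb X_k=[\mb h_k\ \cdots\ \mb h_{k+n-1}]$ satisfy $\mb X_{k+1}=\mb X_k\mb C(\bth_k)$, where
\[
\mb C(\bth_k)=\Big[\mb e_1\ \cdots\ \mb e_{n-1}\ \ \textstyle\sum_s\theta_{k,s}\mb e_s\Big].
\]
Thus $\mb X_\ell=\mb E(\bth)\triangleq\mb C(\bth_0)\cdots\mb C(\bth_{\ell-1})$. Set
\[
\kappa=\lceil(n-1)/b\rceil,\qquad\ell_0=(10\kappa+2)n.
\]

\begin{lem}
\label{lem:word}
For every $\ell\ge\ell_0$, there is a word of length $\ell$ at which $\mb E=\mb I_n$ and the differential of $\mb E$ is onto $\F^{n\times n}$.
\end{lem}

Appendix~\ref{app:word} contains the proof. Assume that $N\ge(S+1)\ell_0$. We first show that any word of length $N$ with the two properties in Lemma~\ref{lem:word} gives (S1) and (S3). Repeat its letters with period $N$. Since $\mb X_N=\mb X_0$, the sequence \eqref{eq:rec} has period $N$ and all its windows are invertible. With indices modulo $N$, define
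\[
\mb H=[\mb h_0\ \cdots\ \mb h_{N-1}],\qquad\bphi_k=\mb e_{k+n}-\sum_s\theta_{k,s}\mb e_{k+s}.
\]
Then $\mb\Phi$ fits and (S1) holds. For (S3), given $\mb R\in\F^{n\times N}$, it suffices to solve
\[
\dot{\mb h}_{k+n}=\sum_s\big(\theta_{k,s}\dot{\mb h}_{k+s}+\dot\theta_{k,s}\mb h_{k+s}\big)+\mb R(:,k),\qquad k\in[0:N-1],
\]
consistently modulo $N$. Run this recursion from $\dot{\mb h}_0=\cdots=\dot{\mb h}_{n-1}=\mb0$. Its last window $[\dot{\mb h}_N\ \cdots\ \dot{\mb h}_{N+n-1}]$ is the differential of $\mb E$ applied to $\dot\bth$, plus a term independent of $\dot\bth$. Some $\dot\bth$ makes this window zero, which proves (S3).

It remains to choose the word so that (S2) also holds. Divide $[0:N-1]$ into $S+1$ intervals of length at least $\ell_0$, and place a word from Lemma~\ref{lem:word} on each. The concatenation $\bth^*$ solves $\mb E(\bth)=\mb I_n$, and the differential with respect to the letters of any one interval is onto.

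Let $\mc Q$ be a set of $S$ workers. It misses one of the intervals, say $[u:v-1]$, so we can represent it inside $[v:u+N-1]$. Restart \eqref{eq:rec} at position $v$ from the identity window, and call the resulting vectors $\tilde{\mb h}_v,\ldots,\tilde{\mb h}_{u+N-1}$. They are polynomials in the letters outside $[u:v-1]$.

These letters can be chosen one at a time so that the $\tilde{\mb h}_i$, $i\in\mc Q$, are independent. We keep $\theta_{k,0}\ne0$, so that every window remains a basis. Then $\tilde{\mb h}_k,\ldots,\tilde{\mb h}_{k+b}$ span a space of dimension $b+1\ge S$. If $k+n\in\mc Q$, we must also avoid the span of at most $S-1$ earlier vectors. The excluded letters lie in two proper subspaces of $\F^{b+1}$, so a valid letter exists.

Consequently, some $S\times S$ minor $g_{\mc Q}$ of $[\tilde{\mb h}_i]_{i\in\mc Q}$ is a nonzero polynomial in the letters outside $[u:v-1]$. Lemma~\ref{lem:smooth}(i) lets us prescribe those letters freely along an arc through $\bth^*$, so $g_{\mc Q}$ is nonzero on some arc. Apply Lemma~\ref{lem:smooth}(ii) to all the $g_{\mc Q}$, together with a maximal minor of the Jacobian of $\mb E$ that is nonzero at $\bth^*$. The resulting word still gives (S1) and (S3). It also gives (S2), because $\mb h_i=\mb X_v\tilde{\mb h}_i$ and $\mb X_v$ is invertible.

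For the smallest value $b=\max\{S-1,1\}$, we have
\[
(S+1)(10\kappa+2)\le10(n-2)\frac{S+1}{b}+12(S+1)\le30n.
\]
For $S\le3$ the last step uses $(S+1)/b\le3$. For $S\ge4$ it uses $(S+1)/b\le5/3$ and $S+1\le n$. Lemma~\ref{lem:seed} now gives our first main result.

\begin{theorem}
\label{thm:cyclic}
Let $\F$ be admissible, $K=N$, $S\ge1$, $K_c\ge2$, and $\max\{S+1,3\}\le M\le S+K_c$. If
\[
N\ge(S+1)(S+K_c-1)\Big(10\Big\lceil\frac{S+K_c-2}{M-2}\Big\rceil+2\Big),
\]
then the cyclic assignment with base set \eqref{eq:base} is universal and has load $M$. In particular, the load $\max\{S+1,3\}$ is achievable whenever $N\ge30(S+K_c)^2$.
\end{theorem}

For $K=\mu N$, give each of the other $\mu-1$ blocks of $N$ fragments the base set $[0:n]$, and repeat the columns of $\mb\Phi$. Property (S3) persists, since $\mb h_k,\ldots,\mb h_{k+n}$ span $\F^n$. Hence
\begin{equation}
M^*\le(\mu-1)(S+K_c)+\max\{S+1,3\}\qquad\text{for }N\ge30(S+K_c)^2.
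\label{eq:blocks}
\end{equation}

\begin{theorem}
\label{thm:converse}
Let $\F$ be admissible, $K=\mu N$, $S\ge1$ and $2\le K_c\le N-S$. Then
\[
M^*\ge\max\{\mu(S+1),\,(\mu-1)(S+K_c)+2\}.
\]
If $S=1$, then also $M^*\ge3\mu$.
\end{theorem}

Appendix~\ref{app:converse} contains the proof. The two theorems determine the optimal load in the setting of~\cite[Theorem~1]{MK} once $N$ is large enough:
\[
M^*=\max\{S+1,3\}\qquad\text{for }K=N\ge30(S+K_c)^2.
\]

\subsection{An Example with Eight Workers}
Seeds can exist well below the threshold of Theorem~\ref{thm:cyclic}. Let $K=N=8$, $S=K_c=2$ and $\mc B=\{0,1,3\}$. Suppose that $\F$ is admissible, has characteristic other than $3$, and contains a root $t$ of $t^2-t+1$. The columns of
\[
\mb H=\begin{bmatrix}
1&0&0&1&0&1&1-t&1\\
0&1&0&1&1&1&1&0\\
0&0&1&0&1&t&t&t-1
\end{bmatrix}
\]
form the classical M\"obius--Kantor configuration. They are pairwise independent, which is (S2). As polynomials in $t$, the determinants $\det\mb H(:,\mc T_k)$ vanish for $k\ne6$, while $\det\mb H(:,\mc T_6)=\pm(t^2-t+1)$. Each of these submatrices therefore has rank two, and their null vectors give a matrix $\mb\Phi$ with (S1).

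Let $\mb g_k$ be a nonzero left null vector of $\mb H(:,\mc T_k)$. Property (S3) says that the eight forms $\dot{\mb H}\mapsto\mb g_k\dot{\mb H}\bphi_k$ are independent. Up to nonzero factors, these are the differentials of the eight determinants. The seven with $k\ne6$ are block triangular in $\dot{\mb h}_3,\ldots,\dot{\mb h}_7$. They place each of $\mb h_3,\mb h_4,\mb h_5$ on one plane spanned by earlier columns, and each of $\mb h_6,\mb h_7$ on two distinct such planes. They are therefore independent. Varying $t$ leaves these seven determinants at zero and changes the eighth at the rate $\pm(2t-1)$, whose square is $-3\ne0$. Thus (S3) holds, and load $3$ serves every demand. The construction of~\cite{MK} uses load $4$.

\section{Near-Optimal DLSC Construction for General $K$}
\label{sec:general}
We now improve \eqref{eq:blocks} to within one of Theorem~\ref{thm:converse}. If $n=2$, then \eqref{eq:blocks} already gives the optimal load $3\mu$, so let $n\ge3$. Choose integers $\delta_1,\ldots,\delta_\mu\in[0:K_c-1]$ with
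\[
\sum_t\delta_t=\min\{\mu(K_c-1),\,n-2\}.
\]
Fragments in block $t$ will be stored $S+K_c-\delta_t$ times. Call $t$ \emph{short} if $\delta_t>0$. There are at most $n-2$ short blocks.

First let $N=m\gamma$, where $\gamma\in\{n,n+1\}$ and $m\ge16n^6$. Label the workers by $(x,y)\in\Z_m\times\Z_\gamma$, and call $x$ the \emph{group} of the worker. Label the fragments by $(t,x,y)$ with $t\in[1:\mu]$. The assignment is
\begin{equation}
\mc T_{t,x,y}=\{(x,y),(x,y+1)\}\cup\{(x+o,y):o\in\mc O_{t,y}\},
\label{eq:grid}
\end{equation}
where $\mc O_{t,y}\subseteq\Z_m\setminus\{0\}$ has $n-1-\delta_t$ elements. Each worker stores $n+1-\delta_t$ fragments of block $t$, so the load is
\[
\mu(S+K_c)-\sum_t\delta_t=\max\{\mu(S+1),\,(\mu-1)(S+K_c)+3\}.
\]

If $t$ is not short, take $\mc O_{t,y}=[1:n-1]$. For short $t$, take all the sets $\mc O_{t,y}$ pairwise disjoint, and let $\mc O$ be their union together with $0$. We require that two distinct translates of $\mc O$ share at most one element. This is possible because $|\mc O|\le1+(n+1)(n-2)^2\le n^3$. For an odd prime $p$, the integers $2pj+(j^2\bmod p)$, $j\in[0:p-1]$, include $0$, lie below $2p^2$, and have distinct nonzero differences~\cite{ErdosTuran}. For a prime with $n^3\le p\le2n^3$, these differences remain distinct modulo $m$.

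To find a seed, we start from a degenerate pair. Given vectors $\bpi=(\bpi_x)_{x\in\Z_m}$ in $\F^n$, set
\begin{equation}
\mb h_{(x,y)}=\bpi_x,\qquad\bphi_{t,x,y}=\mb e_{(x,y+1)}-\mb e_{(x,y)}.
\label{eq:degenerate}
\end{equation}
This pair satisfies (S1). If $\mb z_{x,y}$ denote the columns of $\dot{\mb H}$, then column $(t,x,y)$ of the map in (S3) is
\begin{equation}
\mb z_{x,y+1}-\mb z_{x,y}+\mb H\dot\bphi_{t,x,y}.
\label{eq:tangent}
\end{equation}
The last term ranges over
\[
\mc V_{t,x,y}=\spn\big(\bpi_x,\ \bpi_{x+o}:o\in\mc O_{t,y}\big).
\]
Different groups involve disjoint unknowns. Let $\Lambda_x$ be the linear map formed by \eqref{eq:tangent} for one group $x$, all $y$, and all short $t$. The entries of its matrix are polynomials in $\bpi$. The next lemma is proved in Appendix~\ref{app:special}.

\begin{lem}
\label{lem:special}
Let $\mc X\subseteq\Z_m$ with $1\le|\mc X|\le\max\{S-1,1\}$, and fix $y_x\in\Z_\gamma$ for each $x\in\mc X$. There are $\bpi$ and vectors $\mb z_{x,y}$, $(x,y)\in\mc X\times\Z_\gamma$, such that:
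\begin{itemize}
\item[(a)] $\Lambda_x$ is onto for every $x\in\mc X$;
\item[(b)] $\mb z_{x,y+1}-\mb z_{x,y}\in\mc V_{t,x,y}$ for all $x\in\mc X$, all $y$, and all short $t$;
\item[(c)] $\mb z_{x,y_x}=\bpi_x$ for $x\in\mc X$, and any $n$ of the vectors $\mb z_{x,y}$ are independent.
\end{itemize}
\end{lem}

Let $\mc Q$ be a set of $S$ workers whose set of groups $\mc X$ has at most $S-1$ elements. Pick $(x,y_x)\in\mc Q$ for each $x\in\mc X$. Call $\bpi$ \emph{good for $\mc Q$} if some vectors $\mb z_{x,y}$ satisfying (b) make the following $S$ vectors independent:
\begin{equation}
\bpi_x\quad(x\in\mc X),\qquad\mb z_{x,y}-\mb z_{x,y_x}\quad\big((x,y)\in\mc Q,\ y\ne y_x\big).
\label{eq:limit}
\end{equation}
The $\bpi$ of Lemma~\ref{lem:special} is good by (c). Condition (b) says that $(\mb z_{x,y})_y$ extends to a kernel vector of $\Lambda_x$. By (a) and Cramer's rule, that vector is the value of a kernel vector that depends rationally on $\bpi$ and is defined at this $\bpi$. Some $S\times S$ minor of \eqref{eq:limit} is then a nonzero rational function of $\bpi$. Hence a generic $\bpi$ is good for $\mc Q$. Similarly, (a) with $\mc X=\{x\}$ shows that $\Lambda_x$ is onto for generic $\bpi$.

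Fix one $\bpi$ that is good for every such $\mc Q$, makes every $\Lambda_x$ onto, and has any $n$ of its vectors independent. Then $\mc V_{t,x,y}=\F^n$ whenever $t$ is not short, so \eqref{eq:degenerate} satisfies (S3). We apply Lemma~\ref{lem:smooth} to the equation $\mb H\mb\Phi=\mb0$ at this point.

If $\mc Q$ meets $S$ groups, then $\mb H(:,\mc Q)$ already has rank $S$. Otherwise, take the vectors $\mb z_{x,y}$ that show goodness, and put $\mb z_{x,y}=\mb0$ for $x\notin\mc X$. A suitable $\dot{\mb\Phi}$ makes every column \eqref{eq:tangent} zero. Lemma~\ref{lem:smooth}(i) gives an arc with
\[
\mb h_{(x,y)}(\xi)=\bpi_x+\xi\mb z_{x,y}+O(\xi^2).
\]
In the columns indexed by $\mc Q$, subtract column $(x,y_x)$ from the other columns of group $x$, and divide those columns by $\xi$. At $\xi=0$ this gives \eqref{eq:limit}. Hence some $S\times S$ minor of $\mb H(:,\mc Q)$ is nonzero on the arc. Apply Lemma~\ref{lem:smooth}(ii) to one such minor for every $\mc Q$, one nonzero entry of each column of $\mb\Phi$, and one nonzero maximal minor of the map in (S3). The result is a seed, so \eqref{eq:grid} is universal.

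Finally, every integer that is at least $n(n-1)$ is a nonnegative integer combination of $n$ and $n+1$. Since $16n^6(2n+1)+n(n-1)\le32(n+1)^7$, every $N\ge32(n+1)^7$ equals $m_1n+m_2(n+1)$ with $m_1,m_2\ge16n^6$. We use two disjoint copies of \eqref{eq:grid} with these sizes. Each copy has at most $S$ stragglers and delivers the part of the demand on its own fragments. Together with Theorem~\ref{thm:converse}, this gives the following result.

\begin{theorem}
\label{thm:general}
Let $\F$ be admissible, $S\ge1$, $K_c\ge2$, $N\ge32(S+K_c)^7$, and $K=\mu N$ for any integer $\mu\ge1$. Then
\[
\max\{\mu(S+1),(\mu-1)(S+K_c)+2\}\le M^*\le\max\{\mu(S+1),(\mu-1)(S+K_c)+3\}.
\]
In particular, $M^*=\mu(S+1)$ whenever $(\mu-1)(K_c-1)\le S-2$.
\end{theorem}

\begin{remark}\normalfont
There is no conflict with~\cite[Theorem~2]{MK}, which assumes the same base set in all $\mu$ blocks. Under that assumption, the bound $M\ge\mu(S+K_c)$ holds as soon as $\mu\ge K_c$. Indeed, some $K_c$ fragments are then stored by the same $M/\mu$ workers, and recovering their messages needs $K_c$ non-stragglers among those workers. For large $K$, any saving must therefore come from other assignments.
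\end{remark}

\section{Expander-Based DLSC Construction for Large $K_c$}
\label{sec:expander}
The optimal load in Theorem~\ref{thm:cyclic} is reached for $K_c=O(\sqrt N)$. A direct construction allows $K_c$ to be a constant fraction of $N$, at the cost of a constant factor in the load. Let $K=N$, $0<\epsilon<1$ and $K_c\le(1-\epsilon)N$. Put
\[
\beta=\lceil2S/\epsilon\rceil,\qquad\eta=\epsilon/12,\qquad d=\lceil2/\eta^2\rceil.
\]
If $N<\beta$, every worker stores all fragments and an $[N,K_c]$ MDS code serves the demand. Otherwise, divide $[0:N-1]$ into $g=\lfloor N/\beta\rfloor$ intervals $\mc J_v$ with sizes between $\beta$ and $2\beta$.

We need a graph on these $g$ intervals, of degree at most $2d$, in which any two disjoint sets of at least $\eta g$ vertices are joined by an edge. Join each vertex to its images under $d$ independent random permutations. One permutation maps a given such set entirely outside another with probability at most $(1-\eta)^{\eta g}\le e^{-\eta^2g}$. There are at most $3^g$ pairs of sets, and $3^ge^{-2g}<1$, so the graph exists.

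Worker $i$ stores the intervals that meet $\{i-S,\ldots,i\}$ modulo $N$, together with their neighbors in the graph. At most two intervals meet this set, so
\[
M\le4(2d+1)\beta\le7000\,S/\epsilon^3.
\]

Fix a demand $\mb A$. For a vertex set $\mc X$, let $\mc J_{\mc X}=\bigcup_{v\in\mc X}\mc J_v$. Call $v\in\mc X$ \emph{weak} if the projection of $\ker\mb A(:,\mc J_{\mc X})$ onto the coordinates $\mc J_v$ has dimension less than $S$. By rank--nullity, deleting a weak vertex lowers $\rank\mb A(:,\mc J_{\mc X})$ by more than $|\mc J_v|-S$.

We claim that some nonempty connected $\mc X$ has no weak vertex. The argument is a rank version of the link between tree-depth and centered colorings~\cite{NO}. Start with a largest component of the graph as $\mc X$, and discard the other components. While $\mc X$ has a weak vertex, delete it, keep a largest remaining component, and discard the others. Suppose that $\mc X$ becomes empty. Each discarded component has no edge to some disjoint set that is at least as large, so it has fewer than $\eta g$ vertices. Distinct discarded components have no edges between them. Their total size is therefore less than $3\eta g$, since otherwise they could be divided into two sets of at least $\eta g$ vertices each. They thus contain fewer than $6\eta g\beta\le\epsilon N/2$ fragments. It follows that
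\[
K_c\ge\sum_{v\text{ deleted}}(|\mc J_v|-S)>(1-\epsilon/2)N-Sg\ge(1-\epsilon)N,
\]
which is a contradiction. This proves the claim.

For this $\mc X$, take $S$ generic vectors of $\ker\mb A(:,\mc J_{\mc X})$, extended by zeros, as the columns of $\mb V\in\F^{N\times S}$. Then $\mb A\mb V=\mb0$, and $\mb V(\mc J_v,:)$ has rank $S$ for every $v\in\mc X$. Root a spanning tree of $\mc X$, and choose a set $\mc I$ of $S$ indices in the root interval with $\mb V(\mc I,:)$ invertible. For each $k\notin\mc I$, there is a row vector $\mb u_k=\mb e_k^T-\mb w_k$ with $\mb u_k\mb V=\mb0$, where
\begin{itemize}
\item $\mb w_k=\mb0$ if $k\notin\mc J_{\mc X}$;
\item $\mb w_k$ is supported on $\mc I$ if $k$ lies in the root interval;
\item $\mb w_k$ is supported on the parent of the interval containing $k$ otherwise.
\end{itemize}
These $N-S$ vectors are triangular in the order of depth, and hence independent. They span the left kernel of $\mb V$, which contains $\Row(\mb A)$.

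Workers $k,\ldots,k+S$ all store the support of $\mb u_k$. Let row $i$ of $\mb\Phi$ be a generic combination of the $\mb u_k$ with $k\in\{i-S,\ldots,i\}\setminus\mc I$. Adding $\{0,1\}$ to a nonempty proper subset of $\Z_N$ enlarges it. Hence any $j$ of the $N-S$ windows $\{k,\ldots,k+S\}$ cover at least $j+S$ workers, of which at least $j$ respond. By Hall's theorem, for every set of $N-S$ responders, the determinant of their coefficient matrix is a nonzero polynomial. The responding rows therefore span all the $\mb u_k$, and $\mb\Phi$ serves $\mb A$. The lower bound in the next theorem comes from Theorem~\ref{thm:converse}.

\begin{theorem}
\label{thm:expander}
Let $\F$ be admissible, $K=N$, $S\ge1$, $0<\epsilon<1$, and $2\le K_c\le\min\{N-S,(1-\epsilon)N\}$. Then
\[
S+1\le M^*\le7000\,S/\epsilon^3.
\]
\end{theorem}

\begin{remark}\normalfont
Some dependence on $\epsilon$ is necessary. Let $S=1$ and $K_c=N-1$, and demand $P_j+P_k$ together with each of the other messages. Any $N-1$ rows of $\mb\Phi$ then span exactly $\Row(\mb A)$. Every row thus has equal entries in columns $j$ and $k$, so some worker stores both fragments. This holds for every pair, which gives $N\binom M2\ge\binom N2$ and $M^*\ge\sqrt N$.
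\end{remark}

\section{Conclusion}
For scalar linear schemes over admissible fields, a fixed assignment can serve every demand at a load below $\frac KN(S+K_c)$ when there are enough workers, except in the case $S=1$, $K_c=2$, where that load is optimal. We determined the optimal load for $K=N\ge30(S+K_c)^2$, and determined it to within one for every $K=\mu N$ with $N\ge32(S+K_c)^7$. Closing this gap remains open. We did not optimize the thresholds on $N$ or estimate the required size of finite fields. The assignments in Theorems~\ref{thm:cyclic} and~\ref{thm:general} are explicit, but we give no efficient algorithm for their encoding coefficients.

\appendices

\section{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}
For (i), choose $b$ variables in the given subset whose Jacobian block is nonsingular, and hold the rest of the subset constant. The formal implicit function theorem expresses these $b$ variables as power series in the increments of the others. Substituting the prescribed series gives the arc. A kernel vector is determined by its coordinates outside the $b$ chosen variables. Prescribing those coordinates as the first-order terms proves the second assertion.

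For (ii), the Jacobian criterion shows that $\mb v_0$ is a smooth point of the zero set of $f$ over the algebraic closure of $\F$. It therefore lies on a unique irreducible component $V$, of dimension $a-b$, and every arc lies in $V$. No $g_i$ vanishes identically on $V$, so neither does $g=\prod_ig_i$. This settles the algebraically closed case.

Over $\mathbb R$, the implicit power series converge near $\mb v_0$. Substituting them into $g$ gives a nonzero real analytic function, which is nonzero at some real point.

Over $\F_q$, the Frobenius map fixes $\mb v_0$ and hence preserves $V$. Thus $V$ is absolutely irreducible and defined over $\F_q$, and B\'ezout's theorem bounds its degree. The Lang--Weil estimates~\cite{LangWeil} state that such a variety has $q^{a-b}(1+O(q^{-1/2}))$ points over $\F_q$, and that its intersection with a hypersurface not containing it has $O(q^{a-b-1})$ points. The constants depend only on $a$ and the degrees. For large $q$, some point of $V$ therefore has $g\ne0$.\hfill$\square$

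\section{Proof of Lemma~\ref{lem:word}}
\label{app:word}
Factorizations into bidiagonal and companion matrices are studied in~\cite{Ye}, and the passage from generic to arbitrary invertible matrices in Step 1 follows~\cite{YeLim,Ye}. Our companion matrices have only $b+1$ free entries, and we also need to control the differential.

\emph{Step 1: Banded factors.} Let $\mc L_j$ be the space of $n\times n$ lower triangular matrices that vanish below the $j$-th subdiagonal. For $2\le j\le n-1$, consider the map $(\mb B,\mb L')\mapsto\mb L=\mb B\mb L'\in\mc L_j$. Here $\mb L'\in\mc L_{j-1}$, and $\mb B$ is unit lower bidiagonal with $\mb B(i,i-1)=0$ for $i<j$. This map has a rational inverse. The rows $i<j$ of $\mb L'$ are those of $\mb L$, and for $i=j,\ldots,n-1$ in turn,
\[
\mb B(i,i-1)=\frac{\mb L(i,i-j)}{\mb L'(i-1,i-j)},\qquad\mb L'(i,:)=\mb L(i,:)-\mb B(i,i-1)\,\mb L'(i-1,:).
\]
The denominators are nonzero at any $\mb L\in\mc L_{j-1}$ whose $(j-1)$-th subdiagonal has no zero entry.

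Composing these birational maps factors a generic lower triangular matrix into $n-1$ lower bidiagonal matrices that depend rationally on it. Multiplying at most $b$ consecutive factors at a time gives $\kappa$ factors in $\mc L_b$. Thus multiplication $\mc L_b^\kappa\to\mc L_{n-1}$ has a rational right inverse. By the chain rule, its differential is onto at each factorization obtained in this way. Any invertible lower triangular $\mb L$ equals $\mb V(\mb V^{-1}\mb L)$, and for generic lower triangular $\mb V$ the right inverse is defined at both factors. Hence $\mb L$ is a product of $2\kappa$ matrices in $\mc L_b$, at which the differential of multiplication is onto $\mc L_{n-1}$.

\emph{Step 2: Words for triangular matrices.} Given $\mb L\in\mc L_b$, take $n$ letters with $\theta_{k,s}=\mb L(k+s,k)$ if $k+s<n$, and $\theta_{k,s}=0$ otherwise. By \eqref{eq:rec}, this word has $\mb E=\mb L$. By Step 1, every invertible lower triangular matrix is realized by a word of length $2\kappa n$, and variations of its letters give every lower triangular direction. Also, the letter $(1,0,\ldots,0)$ realizes the cyclic shift $\mb Z$, where $\mb Z\mb e_i=\mb e_{(i+1)\bmod n}$.

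\emph{Step 3: Reversal.} Let $a=\lfloor n/2\rfloor$ and $\mb F=\sum_{i<a}\mb e_i\mb e_{n-1-i}^T$. Put $\mb U_1=\mb I_n-\mb F$, $\mb L_1=\mb I_n+\mb F^T$, and $\mb J=\mb L_1\mb U_1\mb L_1$. On each coordinate pair $(i,n-1-i)$ with $i<a$, the matrix $\mb J$ acts as $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. It is therefore antidiagonal, and conjugation by it exchanges upper and lower triangular matrices. The nonzero entries of $\mb Z^{-a}\mb F\mb Z^a$ are in positions $(n+i-a,\,n-1-i-a)$, below the diagonal. Hence $\mb L_2=\mb Z^{-a}\mb U_1\mb Z^a$ is lower triangular, and
\[
\mb U_1^{\pm1}=\mb Z^a\mb L_2^{\pm1}\mb Z^{n-a}
\]
is realized by a word of length $2\kappa n+n$.

\emph{Step 4: Arbitrary invertible matrices.} Let $\mb G$ be invertible. Each leading principal minor of $\mb G\mb V$ is a nonzero polynomial in the lower triangular matrix $\mb V$. To see this for order $j$, choose independent columns $i_0<\cdots<i_{j-1}$ of the first $j$ rows of $\mb G$, and let the first $j$ columns of $\mb V$ be $\mb e_{i_0},\ldots,\mb e_{i_{j-1}}$. A generic $\mb G\mb V$ thus has an LU factorization. This gives $\mb G=\mb L\mb U\mb L'$, with $\mb L,\mb L'$ lower and $\mb U$ upper triangular. The matrix $\mb L''=\mb J^{-1}\mb U\mb J$ is lower triangular, and
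\[
\mb G=(\mb L\mb L_1)\,\mb U_1\,(\mb L_1\mb L''\mb L_1^{-1})\,\mb U_1^{-1}\,(\mb L_1^{-1}\mb L').
\]
By Steps 2 and 3, this product is realized by a word of length $10\kappa n+2n=\ell_0$. Varying the letters of the first and third factors moves $\mb L$ and $\mb U$ in arbitrary lower and upper triangular directions $\dot{\mb L}$ and $\dot{\mb U}$. The resulting variation of the product is
\[
\mb L\big(\mb L^{-1}\dot{\mb L}+\dot{\mb U}\mb U^{-1}\big)\mb U\mb L',
\]
which ranges over all of $\F^{n\times n}$. To finish, take $\mb G=\mb Z^{-(\ell-\ell_0)}$ and append $\ell-\ell_0$ letters $(1,0,\ldots,0)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}
Fix a universal assignment of load $M$, so that $\sum_k|\mc T_k|\le NM$. If $\mb\Phi$ serves $\mb A$, then
\begin{equation}
\wt(\mb\Phi\mb x)\le S\quad\Longrightarrow\quad\mb A\mb x=\mb0,
\label{eq:weight}
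\end{equation}
because the stragglers can cover the support of $\mb\Phi\mb x$. We use only demands without zero columns. For these, \eqref{eq:weight} gives $\wt(\bphi_k)\ge S+1$ for every $k$. This yields the GC bound $M\ge\mu(S+1)$ of~\cite{Tandon,ShortDot}.

Next, suppose that $S=1$ and $M\le3\mu-1$. At least $N$ fragments are then stored exactly twice. Viewed as edges on the $N$ workers, they contain a cycle $k_1,\ldots,k_\ell$ with $\ell\ge2$. Let column $k_1$ of $\mb A$ be $\mb e_1$, and let all other columns be $\mb e_0$. Each $\bphi_{k_j}$ is nonzero at both ends of its edge. Put $x_{k_1}=1$, and choose $x_{k_2},\ldots,x_{k_\ell}$ in turn to cancel the entry at the vertex shared with the preceding edge. Set all other entries of $\mb x$ to zero. Then $\wt(\mb\Phi\mb x)\le1$ and $\mb A\mb x\ne\mb0$, contradicting \eqref{eq:weight}. Hence $M\ge3\mu$ when $S=1$.

The remaining bound is a parameter count, in the spirit of the converse without stragglers in~\cite{Namboodiri}. Let $\mb\Phi$ serve $\mb A$, write $\mb A=\mb D\mb\Phi$, and choose a matrix $\mb G$ whose kernel is the column space of $\mb\Phi$. We claim that $\rank\mb G(:,\mc T_k)\ge S$ for every $k$. Otherwise, the kernel of $\mb G(:,\mc T_k)$ is spanned by vectors of weight at most $S$. Then $\bphi_k$ is a sum of vectors $\mb\Phi\mb x$ of weight at most $S$. By \eqref{eq:weight}, this gives $\mb A(:,k)=\mb D\bphi_k=\mb0$, a contradiction.

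Taking $S$ generic combinations of the rows of $\mb G$, we obtain $\mb H\in\F^{S\times N}$ with $\mb H\mb\Phi=\mb0$ and $\rank\mb H(:,\mc T_k)=S$ for all $k$. By row operations on $\mb H$, and by adding combinations of its rows to $\mb D$, we arrange that $\mb H(:,\mc I)=\mb I_S$ and $\mb D(:,\mc I)=\mb0$ for some set $\mc I$ of $S$ workers. For each $i\notin\mc I$, we rescale column $i$ of $\left[\begin{smallmatrix}\mb D\\\mb H\end{smallmatrix}\right]$ so that it is zero or has an entry equal to $1$, and we rescale row $i$ of $\mb\Phi$ inversely. The pair $(\mb D,\mb H)$ now has at most $n(N-S)$ free entries. The equation $\mb H\bphi_k=\mb0$ determines $S$ entries of $\bphi_k$ as rational functions of $\mb H$ and the other $|\mc T_k|-S$ entries.

Every demand without zero columns is therefore a value of one of finitely many rational maps, each in at most
\[
\Pi=n(N-S)+NM-SK
\]
variables. The number of maps is bounded in terms of $K$ and $N$. Suppose that $\Pi<K_cK$. Over an infinite field, the image of each map lies in a hypersurface, and a generic demand avoids all of them. Over $\F_q$, the images contain $O(q^\Pi)$ matrices, which is fewer than $(q^{K_c}-1)^K$ for large $q$. Both cases are contradictions, so $\Pi\ge K_cK$. This gives
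\[
M\ge\mu(S+K_c)-n+\frac{nS}{N}>(\mu-1)(S+K_c)+1.
\]
Since $M$ is an integer, the theorem follows.\hfill$\square$

\section{Proof of Lemma~\ref{lem:special}}
\label{app:special}
Call an element of $\Z_m$ \emph{shared} if it lies in at least two of the translates $x+\mc O$, $x\in\mc X$. Two translates meet at most once, so each contains at most
\[
|\mc X|-1\le\max\{S-2,0\}\le n-3
\]
shared elements. Since $0\in\mc O$, any element of $\mc X\setminus\{x\}$ that lies in $x+\mc O$ is shared.

Choose distinct vectors of the form $(1,\alpha,\ldots,\alpha^{n-1})^T$ for all the $\mb z_{x,y}$, and for all $\bpi_{x'}$ with $x'$ shared and outside $\mc X$. Put $\bpi_x=\mb z_{x,y_x}$ for $x\in\mc X$. Any $n$ distinct vectors of this form are independent, which gives (c).

Fix $x\in\mc X$ and $y\in\Z_\gamma$, and write $\mb w_y=\mb z_{x,y+1}-\mb z_{x,y}$. From here on, $t$ ranges over the short blocks. Consider $\bpi_x$, $\mb w_y$, and the vectors $\bpi_{x'}$ for shared $x'\in\bigcup_t(x+\mc O_{t,y})$. They involve at most $n$ of the distinct vectors chosen above, and so they are independent. Extend them to a basis $\bpi_x,\mb w_y,\mb u_1,\ldots,\mb u_{n-2}$ of $\F^n$. Let $\mc R_t\subseteq[1:n-2]$ index the $\mb u_j$ that belong to shared elements of $x+\mc O_{t,y}$. The sets $\mc R_t$ are disjoint. Since $\delta_t\le\min\{K_c-1,n-2\}$, we also have
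\[
|\mc R_t|\le\max\{S-2,0\}\le n-2-\delta_t.
\]

By Hall's theorem, there are disjoint sets $\mc D_t\subseteq[1:n-2]\setminus\mc R_t$ with $|\mc D_t|=\delta_t$. For a single $t$, Hall's condition is the inequality above. For two or more values of $t$, the complements of the $\mc R_t$ cover $[1:n-2]$, and $\sum_t\delta_t\le n-2$.

The set $x+\mc O_{t,y}$ has $n-1-\delta_t-|\mc R_t|$ unshared elements. Assign to them, as their values of $\bpi$, the vector $\mb w_y$ and the vectors $\mb u_j$ with $j\notin\mc R_t\cup\mc D_t$. An unshared element belongs to only one such set and lies outside $\mc X$, so these assignments never conflict. Choose all remaining $\bpi_{x'}$ arbitrarily. We now have
\[
\mc V_{t,x,y}=\spn\big(\bpi_x,\ \mb w_y,\ \mb u_j:j\notin\mc D_t\big),
\]
which gives (b).

To prove (a), let targets $\mb r_{t,y}\in\F^n$ be given. Since the $\mc D_t$ are disjoint, for each $y$ there is a vector $\mb s_y$ with $\mb s_y-\mb r_{t,y}\in\mc V_{t,x,y}$ for all $t$. This remains true after adding multiples of $\bpi_x$ and $\mb w_y$ to $\mb s_y$. Since $\gamma\ge n$, the vector $\bpi_x$ and the vectors $\mb w_y$, $y\in\Z_\gamma$, span $\F^n$. We can therefore arrange that $\sum_y\mb s_y=\mb0$. Then $\mb s_y=\mb z'_{y+1}-\mb z'_y$ for some vectors $\mb z'_y$, $y\in\Z_\gamma$, and \eqref{eq:tangent} shows that $\Lambda_x$ attains the targets.\hfill$\square$

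\end{document}
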